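\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\hd}[1]{\medskip\noindent{\bf #1}}
\begin{document}

\title{Logarithmic Regret at Almost Every Parameter\\ under Arbitrary Sample-Path Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential sampling from $k$ populations with unknown parameters, when a possibly infinite family of cost constraints must hold on every sample path. The known theory for finitely many constraints is built on uniformly fast policies. We first show that in general such policies need not exist. We then construct a policy whose regret is $O(\log n)$ at Lebesgue almost every parameter, with no assumption on gaps, degeneracy or curvature. For $0<a\le 1/2$, the parameters at which its regret has growth exponent at least $a$ form a set of Hausdorff dimension at most $k-2a$. For some constraints, no feasible policy improves on this dimension for any $a$. The same policy, which uses neither a horizon nor a prior, has worst-case regret $O(\sqrt n)$ and Bayes regret $O(\log^2 n)$. The upper bounds extend to every repeated decision problem with bounded payoff in which a bounded number of observations is drawn adaptively from finitely many unknown Normal or finitely supported distributions. States and actions may be arbitrary.
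\end{abstract}

\section{Introduction}

Consider a controller who takes one sample per period from one of $k$ independent populations. Population $i$ yields i.i.d.\ rewards with unknown mean $\theta_i$, where $\theta\in\Theta=[0,1]^k$. A budget rate $c^0$ and a set $\CC$ of cost vectors $c=(c^1,\ldots,c^k)$ are known. Let $T^i_\pi(n)$ count the samples that an adaptive policy $\pi$ has taken from population $i$ by period $n$. The policy is {\sl feasible} if, on every sample path,
\begin{equation}\label{feas}
\sum_{i=1}^k c^i\,T^i_\pi(n)\le n c^0\qquad\text{for all } c\in\CC,\ n\ge1 .
\end{equation}
The set $\CC$ may be infinite, as when the budget must hold for all prices in an uncertainty set. Thus (\ref{feas}) can express any closed convex restriction on the sampling frequencies.

Burnetas, Kanavetas and Katehakis treat one cost vector in \cite{BKK15} and finitely many in \cite{BKK18}. Like \cite{LR85,BK96}, their theory rests on two facts. Inferior populations are separated from optimal ones by positive reduced costs, and some policies are uniformly fast, that is, their regret is $o(n^a)$ for all $a>0$ and all $\theta$. They propose their policies as a basis for logarithmic regret in more general models. We ask how far this programme can go: does logarithmic regret depend on the shape of the constraints at all?

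Both facts can fail for general $\CC$. Theorem 1 gives constraints under which every feasible policy has regret exponent at least $a$ on a set of dimension at least $k-2a$, for every $a\le1/2$. Our main result, Theorem 2, shows that nothing worse can happen. For every constraint set, one explicit policy has logarithmic regret at almost every $\theta$, and its exceptional sets have dimension at most $k-2a$. It also attains the optimal orders $\sqrt n$ in the worst case and $\log^2 n$ on average.

The proof does not need the reward to be linear in $\theta$. It needs a decision to be sensitive to $\theta_i$ only in proportion to how often it samples population $i$. We therefore prove it for general sampling blocks. These include episodes of control problems with arbitrary state and action spaces, where the benchmark is the optimal dynamic rule.

Earlier logarithmic bounds assume regularity of the optimization problem. For bandits with knapsacks \cite{BKS13}, the bounds of \cite{FJ15,LSY21,KK22,ETY25} allow unknown costs, but depend on the gaps and conditioning of a finite linear program. The bounds for finitely many control laws \cite{GL97} and for semi-bandits \cite{KWAS15,CTPL15,WC17} depend on gaps. Under full information, curvature can replace gaps \cite{HLGS17}. Bayes regret of order $\log^2n$ is due to Lai \cite{Lai87} for finitely many arms, and finite-time versions are in \cite{AKKCS23}. For a linear bandit on the sphere, in contrast, the Bayes regret has order $\sqrt n$ \cite{RT10}. So a randomly drawn parameter does not by itself make a problem easy. We know of no earlier result that gives logarithmic regret almost everywhere for arbitrary constraints, or that measures the exceptional sets.

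Several ideas are borrowed. Inflating one estimate at a time and solving the complete information problem again comes from \cite{BKK15}. Covering joint errors by enlarged moves along the axes appears in \cite{DHK08}, and randomized exploration goes back to \cite{Th33}. Sensitivity bounds weighted by sampling probabilities, and the dyadic grouping of these probabilities, are used in \cite{WC17}. Lemma 2(ii) is a relative of the isolation lemmas of \cite{MVV87,BV06}. Jumps at dyadic points, as in Section 3, are a standard example in multifractal analysis \cite{Ja97}.

\section{Model description -- Preliminaries}

We assume that the rewards are sub-Gaussian with variance factor $1$. We also assume that population 1 can finance the others: for some $\beta\ge1$,
\[
c^1\le c^0\quad\text{and}\quad c^0-c^i\le\beta\,(c^0-c^1)\qquad\text{for all } i \text{ and all } c\in\CC .
\]
If population 1 is affordable and always cheapest, as in \cite{BKK15}, then $\beta=1$. Some $\beta$ exists whenever $\CC$ is bounded and $\sup_{c\in\CC}c^1<c^0$.

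Let $P$ be the set of probability vectors $x$ with $c\cdot x\le c^0$ for all $c\in\CC$. The complete information value and the regret are
\[
z^*(\theta)=\max_{x\in P}\theta\cdot x,\qquad
R_\pi(\theta,n)=n z^*(\theta)-\sum_{i=1}^k\theta_i\,\E_\theta T^i_\pi(n).
\]
A feasible policy has $T_\pi(n)/n\in P$, so its regret is nonnegative.

\hd{Definition 1.} For $a>0$, the {\sl exceptional set} of $\pi$ with exponent $a$ is
\[
\EE_a(\pi)=\Big\{\theta\in\Theta:\ \limsup_{n\to\infty}\frac{\log(1+R_\pi(\theta,n))}{\log n}\ge a\Big\}.
\]

A feasible policy is uniformly fast exactly when all these sets are empty. Below, $\dim$ is Hausdorff dimension, $\mathcal H^\sigma$ is Hausdorff measure and $e_i$ is the $i$th unit vector. The letter $C$ denotes an absolute constant that may change between occurrences. Policies and parametric families are taken to be measurable.

\section{Lower Bound for the Regret}

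Let $k\ge3$, and let the rewards be Normal with variance $1$. Call the odd multiples of $2^{-j}$ in $(0,1)$ the points of generation $j$. Give each such point $u$ the weight $w_u=2^{-j-1}j^{-2}$. The total weight is less than $1/2$. Define the convex function
\[
f(v)=\tfrac12+\sum_u w_u\,(v-u)^+,\qquad 0\le v\le 1 .
\]
Take $c^0=1$ and
\[
\CC_0=\{(v e_2+e_3)/f(v):\ 0\le v\le1\}.
\]
Then $P$ is defined by the inequalities $vx_2+x_3\le f(v)$, and $\beta=1$.

Fix all the means except $\theta_2$, and put $m=\max_{i\ne2,3}\theta_i$. Suppose that $s=\theta_3-m>0$, and consider the segment $\theta_2=m+sv$, $0<v<1$. A supporting line of $f$ has slope $x_2\ge0$ and intercept $x_3\ge0$, with $x_2+x_3\le f(1)\le1$. It therefore defines a point of $P$, and $z^*=m+sf(v)$ on the segment.

\hd{Lemma 1.} Let $u$ have generation $j$, let $n\ge4^j$, and put $\epsilon=1/(4\sqrt n)$. For every feasible $\pi$, the inequality
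\[
R_\pi(\theta,n)\ge s\,w_u\sqrt n/32
\]
holds for all $v$ in at least one of the intervals $(u-2\epsilon,u-\epsilon)$ and $(u+\epsilon,u+2\epsilon)$.

\medskip
The lemmas and Proposition 1 are proved in the Appendix. We also use two published results.

\begin{itemize}
\item {\sl Mass transference} \cite{BeV06}. Let $0<\sigma<1$, and let intervals $I_l\subset[0,1]$ have radii $\rho_l\to0$. Suppose that almost every point of $[0,1]$ lies in infinitely many of the concentric intervals with radii $\rho_l^\sigma$. Then $\mathcal H^\sigma(\limsup I_l)=\infty$.
\item {\sl Slicing} \cite[Theorem 7.7]{Ma95}. Let $S\subset\R^k$ and $0<\sigma<1$, and let $S_y$, $y\in\R^{k-1}$, be the sections of $S$ along a coordinate direction. The upper integral of $\mathcal H^\sigma(S_y)$ over $y$ is at most a constant times $\mathcal H^{k-1+\sigma}(S)$.
\end{itemize}

\hd{Theorem 1.} Under the constraints $\CC_0$, every feasible policy $\pi$ satisfies
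\[
\dim\EE_a(\pi)\ge k-2a\qquad\text{for all } 0<a\le1/2 .
\]
In particular, no feasible policy is uniformly fast.

\hd{Proof.} Fix a segment as above, and first let $a<1/2$. For each point of generation $j$, select the interval given by Lemma 1 with $n_j=\lceil4^{j/(1-2a)}\rceil$. On this interval $R_\pi(\theta,n_j)\ge s\,n_j^a/(64j^2)$. Hence a point that lies in infinitely many selected intervals belongs to $\EE_a(\pi)$.

The radii in generation $j$ have order $2^{-j/(1-2a)}$. If they are raised to a power $\sigma<1-2a$, the enlarged intervals of each late generation cover $[0,1]$. By mass transference, the segment meets $\EE_a(\pi)$ in a set of infinite $\mathcal H^\sigma$ measure. The fixed coordinates with $s>0$ have positive Lebesgue measure, so slicing gives $\dim\EE_a(\pi)\ge k-1+\sigma$. Now let $\sigma\uparrow1-2a$.

For $a=1/2$ take $n_j=4^{j^2}$. For each $J$, the selected intervals of generations $j\ge J$ have an open dense union. By Baire's theorem every segment meets $\EE_{1/2}(\pi)$. A projection of this set to $\R^{k-1}$ thus contains an open set, and its dimension is at least $k-1$. \hfill$\square$

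\hd{Remark 1.} The orders $\log n$ and $\log^2n$ are necessary even for two Normal populations without constraints \cite{LR85,Lai87}. The usual argument applies to every policy. Let $S$ be the sum of the regrets at $(v,v+\epsilon)$ and $(v,v-\epsilon)$. The Bretagnolle--Huber inequality for the event $\{T^2_\pi(n)\le n/2\}$ gives $S\ge(n\epsilon/4)e^{-2\epsilon S}$, and hence $S\ge\log(n\epsilon^2/2)/(4\epsilon)$. This excludes regret $o(\log n)$ almost everywhere. After integration, it also excludes Bayes regret $o(\log^2n)$ under the uniform prior.

\section{Blocks and Block Based Policies}

A {\sl block problem} has an arbitrary set $\BB$ of admissible blocks. Block $b$ has expected payoff $V(b,\theta)$ and samples population $i$ with {\sl intensity} $x_i(b,\theta)\in[0,1]$. These functions are known and are defined for all $\theta\in\R^k$. The true parameter lies in $\Theta$. A block based policy selects $b_1,b_2,\ldots$ adaptively, and its block regret is
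\[
\tR_\pi(\theta,n)=\sum_{t=1}^n\E_\theta\big[z^*(\theta)-V(b_t,\theta)\big],\qquad z^*(\theta)=\sup_{b\in\BB}V(b,\theta).
\]
Exceptional sets are defined from $\tR$ as in Definition 1. Put
\[
q(b,\theta;\delta)=\sum_{j=1}^k x_j(b,\theta)\,\delta_j^2 .
\]
We use the following conditions. The first two are required for all $b$, $i$ and $\theta,\delta\in\R^k$, with a known constant $A\ge1$.

\hd{(C1)} $V(b,\cdot)$ is differentiable, $|\partial_iV(b,\theta)|\le A\,x_i(b,\theta)$, and
\[
|V(b,\theta+\delta)-V(b,\theta)-\nabla V(b,\theta)\cdot\delta|\le A^2q(b,\theta;\delta).
\]

\hd{(C2)} $x_i(b,\cdot)$ is continuous and does not depend on $\theta_i$, and
\[
x_i(b,\theta+\delta)\le2x_i(b,\theta)+A^2q(b,\theta;\delta).
\]

\hd{(C3)} Each population has an observed counter $F_i$, initially $0$. Block $t$ adds to it an amount in $[0,1]$ whose mean, given the past and $b_t$, is $x_i(b_t,\theta)$. After each block the first $\lfloor F_i\rfloor$ terms of an i.i.d.\ sequence from population $i$ have been observed. For every $\ell\ge1$, the first $4^\ell$ terms give an estimate $\hat\theta_{i,\ell}\in[0,1]$ with
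\[
\PP_\theta\big(2^\ell|\hat\theta_{i,\ell}-\theta_i|\ge z\big)\le2e^{-z^2/2},\qquad z>0 .
\]
We put $\hat\theta_{i,0}=0$.

\medskip
Each condition concerns one block at a time, so none restricts the geometry of $\BB$. We use two kinds of blocks.

\hd{a) Frequency blocks.} For the problem of Section 2 take $\BB=P$, $V(b,\theta)=\theta\cdot b$ and $x_i(b,\theta)=b_i$. Begin with $n_0=\lceil\beta(k+1)\rceil$ samples from population 1, and ignore their outcomes. To employ block $b$, add $b_i$ to $F_i$ for every $i$. Then sample once from each population for which $\lfloor F_i\rfloor$ has increased. The estimates are sample means, projected onto $[0,1]$.

\hd{b) Adaptive blocks.} Let population $i$ have density $\varphi_{i,\theta_i}^2$ with respect to a measure $\nu$. Assume that $u\mapsto\varphi_{i,u}$ is a twice continuously differentiable map from $\R$ to the unit sphere of $L^2(\nu)$, with $\|\dot\varphi_{i,u}\|\le2$ and $\|\ddot\varphi_{i,u}\|\le4$.

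An adaptive block takes at most $H$ observations in sequence. The next population, or the decision to stop, is a function of the earlier outcomes in the block and of a fresh random element $U$ with known law. The payoff is a known function of $U$ and the outcomes, with values in $[0,1]$. The controller sees each outcome and the population it came from. The element $U$ can carry contexts, known dynamics and randomization.

Let $\BB$ be any set of such blocks, and let $x_i(b,\theta)$ be the probability that $b$ samples population $i$ at least once. The counter $F_i$ counts the blocks that have done so. Only the first observation from $i$ in each block is used for estimation.

\hd{Proposition 1.} a) Frequency blocks satisfy (C1)--(C3) with $A=1$. Every policy built from them is feasible, and
\[
R_\pi(\theta,n)\le\tR_\pi(\theta,n)+n_0+k .
\]
b) Adaptive blocks satisfy (C1) and (C2) with $A=4H$.

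\medskip
Estimates that give (C3) for adaptive blocks are listed in Section 6.

\section{Policies of Optimal Order}

Let $\kappa$ be the least power of two with $\kappa\ge72k$. We assume that the maxima below are attained and can be selected measurably, as is the case for frequency blocks.

\hd{RANDOMLY INFLATED POLICY $\pi^0$.} Before each block, proceed as follows.

\hd{Step 1.} The {\sl level} $\ell_i$ of population $i$ is the largest integer $\ell\ge0$ with $4^\ell\le\max\{1,F_i\}$. Put $\hat\theta=(\hat\theta_{1,\ell_1},\ldots,\hat\theta_{k,\ell_k})$. Let $\hat b$ maximize $V(b,\hat\theta)$. For real $d$, let $b_{i,d}$ maximize the index
\begin{equation}\label{index}
V(b,\hat\theta+de_i)+2A^2d^2\,x_i(b,\hat\theta).
\end{equation}

\hd{Step 2.} For every $i$, every {\sl radius} $r\in\{1,2,4,\ldots,2^{\ell_i}\}$ and each of the two values $d=\pm\kappa r2^{-\ell_i}$, employ $b_{i,d}$ with probability $4^{-r^2}/(2k)$. Employ $\hat b$ with the remaining probability, which exceeds $1/2$.

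\hd{Remark 2.} The random choice can be made first, so each block needs only one maximization. The second term of (\ref{index}) is a subsidy for sampling population $i$. It offsets any concavity of $V$ in $\theta_i$.

\medskip
The analysis needs a substitute for the reduced costs. Extend $V$ and $x_i$ linearly to finite mixtures $\mu$ of blocks. The value of the problem when population $i$ is rationed to an intensity below $p$ is
\[
z_{i,p}(\theta)=\sup\{V(\mu,\theta):\ x_i(\mu,\theta)<p\},\qquad \sup\emptyset=-\infty .
\]
This function is lower semicontinuous, and hence measurable. For $p,D>0$ define
\[
M_i(p,D;\theta)=4A^2+\frac{\big[z_{i,p}(\theta+De_i)+z_{i,p}(\theta-De_i)-2z^*(\theta)\big]^+}{pD^2}.
\]
The numerator measures the gain from knowing whether $\theta_i$ has moved up or down by $D$. The denominator is the order of the information per block that intensity $p$ gives on this question.

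Let $\mathcal G(\eta)$ be the set of pairs $(p,D)$ of integer powers of two with $p\le8$, $D\le4\kappa$ and $pD\ge\kappa\eta$. Put
\[
M^*(\theta)=\sup\{M_i(p,D;\theta):\ 1\le i\le k,\ (p,D)\in\mathcal G(0)\}.
\]

\hd{Lemma 2.} Under (C1) and (C2):

\noindent(i) $M_i(p,D;\theta)\le4A^2+2A/D$;

\noindent(ii) $\int_0^1M_i(p,D;\theta)\,d\theta_i\le8A^2$, whatever the other coordinates;

\noindent(iii) $M^*(\theta)<\infty$ for almost every $\theta$.

\hd{Lemma 3.} Assume (C1)--(C3), and let $\theta\in\Theta$ and $n\ge2$.

\noindent(i) If $0<\eta\le1$ and $\|\theta'-\theta\|_\infty\le n^{-1/2}$, then
\[
\tR_{\pi^0}(\theta,n)\le C\Big[A^2k^2n\eta+A^4k^4\log n+k^2\sum_{i=1}^k\sum_{(p,D)\in\mathcal G(\eta)}M_i(p,D;\theta')\Big].
\]
(ii) If $M^*=M^*(\theta)$ is finite, then
\[
\tR_{\pi^0}(\theta,n)\le C\big[A^4k^4\log n+k^3M^*\log(kM^*)\log(nkM^*)\big].
\]

We can now prove the main result.

\hd{Theorem 2.} In every block problem that satisfies (C1)--(C3), policy $\pi^0$ has the following properties.

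\smallskip
\noindent(i) $\tR_{\pi^0}(\theta,n)=O(\log n)$ for Lebesgue almost every $\theta\in\Theta$.

\noindent(ii) $\dim\EE_a(\pi^0)\le k-2a$ for all $0<a\le1/2$.

\noindent(iii) $\tR_{\pi^0}(\theta,n)\le C(Ak)^4\sqrt n$ for all $\theta\in\Theta$ and $n\ge2$.

\noindent(iv) Let $\Pi$ be a prior on $\Theta$ under which each $\theta_i$, given the other coordinates, has density at most $\rho$. Then, for $n\ge2$,
\[
\int\tR_{\pi^0}(\theta,n)\,d\Pi(\theta)\le C\rho\,(Ak)^4\log^2n .
\]

\hd{Proof.} Part (i) follows from Lemmas 2(iii) and 3(ii).

For $0<\eta\le1$ we have
\[
|\mathcal G(\eta)|\le C\log^2(2/\eta),\qquad\sum_{(p,D)\in\mathcal G(\eta)}\frac1D\le\sum_p\frac{2p}{\kappa\eta}\le\frac{32}{\kappa\eta}.
\]
Take $\theta'=\theta$ in Lemma 3(i). The choice $\eta=n^{-1/2}$ and Lemma 2(i) give (iii). The choice $\eta=1/n$ and Lemma 2(ii) give (iv), since $\rho\ge1$.

For (ii), let $n=4^j$ and divide $\Theta$ into $2^{jk}$ cubes of side $2^{-j}$. Apply Lemma 3(i) with $\eta=1/n$, and average over the points $\theta'$ of the cube containing $\theta$. Lemma 2(ii) then gives
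\[
\sum_{\text{cubes }K}\ \sup_{\theta\in K}\tR_{\pi^0}(\theta,4^j)\le C(Ak)^4j^22^{jk}.
\]
Let $0<a'<a$. At most $C(Ak)^4j^22^{j(k-2a')}$ cubes contain a point with $\tR_{\pi^0}(\theta,4^j)\ge4^{ja'}$. Block regret is nondecreasing in $n$, so each point of $\EE_a(\pi^0)$ lies in such a cube for infinitely many $j$. For $\sigma>k-2a'$, the $\sigma$th powers of the diameters of all these cubes have a finite sum. Hence $\mathcal H^\sigma(\EE_a(\pi^0))=0$. Let $a'\uparrow a$. \hfill$\square$

\hd{Corollary 1.} For every $\CC$ as in Section 2, policy $\pi^0$ with frequency blocks is feasible. Its regret $R_{\pi^0}$ satisfies (i)--(iv) with $A=1$, after $n_0+k$ is added to the bounds in (iii) and (iv). For Normal rewards with variance $1$ and $k\ge3$,
\[
\sup_{\CC}\ \inf_{\pi\text{ feasible}}\ \dim\EE_a(\pi)=k-2a,\qquad0<a\le1/2 .
\]
This follows from Proposition 1 and Theorems 1 and 2.

\hd{Remark 3.} For frequency blocks, suppose that some $x\in P$ is optimal at $\theta\pm De_i$ for all $i$ and all $0\le D\le\gamma$. The numerator in $M_i$ then vanishes for $D\le\gamma$, and Lemma 2(i) gives $M^*(\theta)\le4+2/\gamma$. So for finite $\CC$ the regret is logarithmic at every $\theta$ with a unique optimal solution, degenerate or not.

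\section{Normal and Finitely Supported Distributions}

For Normal populations with mean $u$ and variance $1$, take $\varphi_u$ to be the square root of the density. Then $\|\dot\varphi_u\|=1/2$ and $\|\ddot\varphi_u\|=\sqrt3/4$. The projected sample mean satisfies (C3).

For a Bernoulli population, write the success probability as $\sin^2(\pi u/2)$ and take
\[
\varphi_u=\big(\sin(\pi u/2),\ \cos(\pi u/2)\big).
\]
The derivatives have norms $\pi/2$ and $\pi^2/4$. If two parameters in $[0,1]$ differ by $\epsilon$, their Kullback--Leibler divergence is at least $\|\varphi_{u+\epsilon}-\varphi_u\|^2=4\sin^2(\pi\epsilon/4)\ge2\epsilon^2$. Chernoff's bound therefore gives (C3) for the estimate that matches the observed frequency. No lower bound on the probabilities is needed.

A population with $S$ known possible outcomes is generated by $S-1$ Bernoulli populations, placed at the inner nodes of a binary tree of depth $\lceil\log_2S\rceil$. Each outcome reveals the Bernoulli variables on its path. The map from their parameters onto the probability simplex is Lipschitz, so it preserves null sets and does not increase dimension.

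Theorem 2 thus applies to every set of adaptive blocks built from these populations. Here are two examples.
\begin{itemize}
\item Each sample returns a reward and a random cost vector, with an unknown joint law on a finite set. The blocks are the rules that respect a budget, for all outcome sequences, during a budget period of fixed length. The benchmark is the best such dynamic rule.
\item A block is an episode of a control problem with arbitrary states and actions. The unknown part of the dynamics consists of finitely many finitely supported distributions, whose draws are observed. The constants in (iii) and (iv) do not depend on the numbers of states and actions.
\end{itemize}

\hd{Summary of Policy.} For Normal rewards under (\ref{feas}), the policy first samples population 1 for $n_0$ periods. Before each block it draws $i$ and $d$ as in Step 2, with $d=0$ when $\hat b$ is chosen, and solves
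\[
\max_{x\in P}\ \hat\theta\cdot x+(d+2d^2)\,x_i .
\]
It adds the solution to the counters and samples each population whose counter has reached a new integer.

\hd{Remark 4.} The orders in $n$ and the dimension $k-2a$ are optimal. We do not obtain a sharp coefficient of $\log n$, as \cite{BKK15,BK96} do in their models, and the powers of $k$ and $H$ have not been optimized. Unknown random costs are covered only when the benchmark does not carry unused budget from one block to the next.

\section*{Appendix: Proofs}

\hd{Proof of Lemma 1.} Every $x\in P$ has $x_3\le f(u)-ux_2$. Therefore
\[
z^*(\theta)-\theta\cdot x\ \ge\ s\,[f(v)-vx_2-x_3]\ \ge\ s\,[f(v)-f(u)-(v-u)x_2].
\]
The one-sided derivatives of $f$ at $u$ differ by $w_u$. Let $B$ be the event that $T^2_\pi(n)/n$ is at most their average. Choose any $v^-$ in the left interval and any $v^+$ in the right one. By convexity, the loss of $x=T_\pi(n)/n$ is at least $s\epsilon w_u/2$ under $v^+$ on $B$, and under $v^-$ off $B$. It is always nonnegative.

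The two laws of the first $n$ periods have Kullback--Leibler divergence at most $n(4\epsilon)^2/2=1/2$. By Pinsker's inequality, $\PP_{v^+}(B)+\PP_{v^-}(B^c)\ge1/2$. The two regrets thus sum to at least $ns\epsilon w_u/4=sw_u\sqrt n/16$. If the claimed bound fails at one point of either interval, it must hold throughout the other. \hfill$\square$

\hd{Proof of Proposition 1.} a) Conditions (C1)--(C3) are immediate. Let $N_i$ count the samples from population $i$ after the initial $n_0$ periods, and let $F(t)=b_1+\cdots+b_t$. At any time during block $t$,
\[
\lfloor F_i(t-1)\rfloor\le N_i\le F_i(t).
\]
So the numbers $F_i(t)-N_i$ are nonnegative and sum to at most $k+1$. Since $F(t)/t\in P$, every $c\in\CC$ satisfies
\[
\sum_iN_i(c^i-c^0)\le\sum_i(F_i(t)-N_i)(c^0-c^i)\le(k+1)\beta(c^0-c^1).
\]
The initial periods have saved at least this amount, which proves feasibility.

For $n>n_0$, the first $t=n-n_0$ blocks are complete by period $n$. As the means lie in $[0,1]$, the expected reward is at least $\E_\theta[\theta\cdot F(t)]-k$. This gives the regret bound, which is trivial for $n\le n_0$.

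\smallskip
b) Pad the block to exactly $H$ steps with observations from a dummy population $0$ of known law, and put $\delta_0=0$. Let $a_h$ be the population sampled at step $h$, and let $o_h$ be the outcome. Write $\varphi_h=\varphi_{a_h,\theta_{a_h}}(o_h)$. With respect to the product of the law of $U$ and $\nu^H$, the record of the block has density $\psi^2$, where $\psi=\prod_h\varphi_h$. If $W$ is the payoff, then $V=\langle\psi,W\psi\rangle$.

Primes will denote values at $\theta+\delta$. Put $q=q(b,\theta;\delta)$ and $\epsilon_h=\varphi'_h-\varphi_h$. As functions of $o_h$,
\[
\|\epsilon_h\|\le2|\delta_{a_h}|,\qquad\|\epsilon_h-\delta_{a_h}\dot\varphi_h\|\le2\delta_{a_h}^2 .
\]
Also $\|\delta_{a_h}\psi\|^2=\E_\theta\delta_{a_h}^2\le q$. Integration over $o_H,o_{H-1},\ldots$ in turn gives the following rule. Keep the factors of $\psi$ before step $h$, replace factor $h$ by one of norm at most $2|\delta_{a_h}|$, and replace the later factors by ones of norm at most $1$. The resulting product has norm at most $2\sqrt q$.

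Apply this rule to the telescoping identity
\begin{equation}\label{tele}
\psi'-\psi=\sum_h\varphi_1\cdots\varphi_{h-1}\,\epsilon_h\,\varphi'_{h+1}\cdots\varphi'_H .
\end{equation}
It gives $\|\psi'-\psi\|\le2H\sqrt q$. Since $\sqrt{x_i}$ is the norm of $\psi$ restricted to a fixed event, $x_i$ is continuous and $x_i'\le2x_i+8H^2q$. Whether $i$ is sampled is decided before any observation from $i$, so $x_i$ does not depend on $\theta_i$. This proves (C2).

Next, $V'-V$ differs from $2\langle\psi'-\psi,W\psi\rangle$ by at most $\|\psi'-\psi\|^2\le4H^2q$. Telescope the primed factors in (\ref{tele}) once more. This produces $H$ products with one factor $\epsilon_h$ and no primes, and $H(H-1)/2$ products with two factors $\epsilon_h,\epsilon_l$, where $h<l$.

In the inner product of a product of the second kind with $W\psi$, divide $\epsilon_l$ by $2|\delta_{a_l}|$ and multiply $W\psi$ by it, reading $0/0$ as $0$. The rule and the Cauchy--Schwarz inequality bound the result by $4q$. In a product of the first kind, replace $\epsilon_h$ by $\delta_{a_h}\dot\varphi_h$. Moving a factor $|\delta_{a_h}|$ in the same way shows that the inner product changes by at most $2q$. Thus $V'-V$ is within $8H^2q$ of the linear form
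\[
2\sum_h\big\langle\delta_{a_h}\,\varphi_1\cdots\dot\varphi_h\cdots\varphi_H,\ W\psi\big\rangle .
\]
By Cauchy--Schwarz on $\{a_h=i\}$, the coefficient of $\delta_i$ has absolute value at most $4\sum_h\PP_\theta(a_h=i)\le4Hx_i$. This proves (C1). \hfill$\square$

\hd{Proof of Lemma 2.} Fix $i$ and the other coordinates. Write $z_p(u)$ for $z_{i,p}$ as a function of $u=\theta_i$. By (C2), the mixtures allowed in the supremum do not depend on $u$. If there are none, then $M_i=4A^2$. Otherwise (C1) shows that $z_p$ is $Ap$-Lipschitz and that $z_p(u)+A^2pu^2$ is convex. Since $z_p\le z^*$, part (i) follows.

Put $S_D(u)=z_p(u+D)+z_p(u-D)-2z_p(u)$. Convexity gives $S_D+2A^2pD^2\ge0$, so $M_i\le6A^2+S_D/(pD^2)$. Moreover,
\begin{align*}
\int_0^1S_D(u)\,du
&=\int_0^D\big[z_p(1+v)-z_p(1+v-D)\big]dv\\
&\quad-\int_0^D\big[z_p(v)-z_p(v-D)\big]dv\ \le\ 2ApD^2 .
\end{align*}
This proves (ii).

A convex function on $\R$ has a second order expansion almost everywhere. Together with (i), this shows that for almost every $u$ we have $\sup_DM_i(p,D)<\infty$ for each dyadic $p$. It remains to get a bound that is uniform as $p\downarrow0$. Let $z_0=\lim_{p\downarrow0}z_p$, possibly $-\infty$. The Lipschitz constants tend to zero, so $z_0$ does not depend on $u$.

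Suppose that $z^*(u)>z_0$. For all small $p$ and all $D\le4\kappa$,
\[
z_p(u\pm D)\le z_p(u)+4A\kappa p<z^*(u).
\]
Hence $M_i=4A^2$ except for finitely many dyadic $p\le8$.

On the closed set $Z=\{u\in\R:z^*(u)=z_0\}$, every $z_p$ equals $z_0$. Almost every $u\in Z$ is a density point of $Z$. For such a point there is $D_0>0$ such that $Z$ meets both $[u+D,u+2D]$ and $[u-2D,u-D]$ whenever $D\le D_0$. Convexity of $z_p(u)+A^2pu^2$ then gives $z_p(u\pm D)\le z_0+A^2pD^2$. So $M_i\le6A^2$ for all $p$ and all $D\le D_0$. Part (i) covers $D>D_0$. Fubini's theorem completes the proof of (iii). \hfill$\square$

\hd{Proof of Lemma 3.} Fix $\theta$, $n$, $\eta$ and $\theta'$ as in part (i). All radii are powers of two.

\hd{1. Estimation errors and lengths of levels.} Let $r_{i,\ell}$ be the least radius $r\ge1$ with $|\hat\theta_{i,\ell}-\theta_i|\le8r2^{-\ell}$. Then $r_{i,\ell}\le2^\ell$, and (C3) gives
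\begin{equation}\label{tail}
\PP(r_{i,\ell}=r)\le2e^{-8r^2},\qquad r\ge2 .
\end{equation}
Since $4^4<e^8$, the variables $r_{i,\ell}^2$ and
\[
\Xi_i=\sum_{\ell\ge0}2^{-\ell}\,r_{i,\ell}\,4^{r_{i,\ell}^2}\ \ge1
\]
have $L^4$ norms at most $C$.

For a function $f$ of blocks, let $\bar f$ be the mean of $f(b_t)$ given the past. Write $x_i(b)=x_i(b,\theta)$. Let $\tau_{i,\ell}$ be the sum of $\bar x_i$ over the blocks $t\le n$ at which $\ell_i=\ell$.

The counter $F_i$ gains at most $5\cdot4^\ell$ during these blocks. So the part of $\tau_{i,\ell}$ from any block onward has conditional mean at most $5\cdot4^\ell$. Using $(\sum_t\alpha_t)^2\le2\sum_t\alpha_t\sum_{t'\ge t}\alpha_{t'}$ and conditioning, we obtain
\begin{equation}\label{tau}
\E\,\tau_{i,\ell}^2\le2\,(5\cdot4^\ell)^2 .
\end{equation}

\hd{2. Inequalities for one block.} Fix $t\le n$ and the past. Write $r_j=r_{j,\ell_j}$ and $\hat x_i(b)=x_i(b,\hat\theta)$, and put
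\begin{gather*}
\Delta(b)=z^*(\theta)-V(b,\theta),\qquad\hat\Delta(b)=V(\hat b,\hat\theta)-V(b,\hat\theta),\\
g_i(b)=\partial_iV(b,\hat\theta)-\partial_iV(\hat b,\hat\theta),\qquad
G_i(d)=d\,g_i(b_{i,d})+3A^2d^2\hat x_i(b_{i,d}).
\end{gather*}
Since $b_{i,d}$ maximizes (\ref{index}), condition (C1) gives, for every $b$,
\[
-\hat\Delta(b)+d\,g_i(b)+A^2d^2\hat x_i(b)\le-\hat\Delta(b_{i,d})+G_i(d).
\]
For $d=\kappa r2^{-\ell_i}$ let $G_{i,r}=\max\{G_i(d),G_i(-d)\}$. Taking first $b=\hat b$, and then a general $b$ with both signs, we get
\begin{equation}\label{opt}
0\le\hat\Delta(b_{i,\pm d})\le G_{i,r},\qquad d\,|g_i(b)|+A^2d^2\hat x_i(b)\le\hat\Delta(b)+G_{i,r}.
\end{equation}

Put $\Gamma=k^{-1}\sum_jG_{j,r_j}$ and $\xi=\theta'-\hat\theta$. As $4^{\ell_j}\le n$, we have
\[
|\xi_j|\le9r_j2^{-\ell_j}\le\kappa r_j2^{-\ell_j}/(8k).
\]
Summing the second inequality of (\ref{opt}) over the pairs $(j,r_j)$ therefore gives
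\begin{equation}\label{absorb}
\sum_j|\xi_j\,g_j(b)|+2A^2q(b,\hat\theta;\xi)\le\tfrac18\big(\hat\Delta(b)+\Gamma\big).
\end{equation}
Let $\Lambda(u)=V(\hat b,\hat\theta)+\nabla V(\hat b,\hat\theta)\cdot(\xi+ue_i)$, which is affine in $u$. By (C1) at $\hat\theta$ and (\ref{absorb}), for every $b$ and every real $u$,
\begin{equation}\label{master}
\big|V(b,\theta'+ue_i)-\Lambda(u)+\hat\Delta(b)-u\,g_i(b)\big|\le\tfrac18\big(\hat\Delta(b)+\Gamma\big)+2A^2u^2\hat x_i(b).
\end{equation}
With $u=0$ this shows that $|z^*(\theta')-\Lambda(0)|\le\Gamma/8$. These inequalities hold in particular for $\theta'=\theta$, where they yield
\begin{equation}\label{gaps}
\Delta(b)\le2\hat\Delta(b)+\Gamma/4,\qquad\hat\Delta(b)\le2\Delta(b)+\Gamma/2 .
\end{equation}

\hd{3. Reduction to two kinds of terms.} By (\ref{opt}) and (\ref{gaps}), the conditional regret of the block satisfies
\[
\bar\Delta\le\frac\Gamma4+\frac2k\sum_{i,r}4^{-r^2}G_{i,r}.
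\]
Put $G_{i,1/2}=0$. We define two kinds of terms, each with a set $\Omega$ of weights.
\begin{itemize}
\item If $r=r_i$ and $G_{i,r}\ge\Gamma/2$, then $G_{i,r}/k$ is an {\sl error term}, with $\Omega=\{1\}$.
\item If $G_{i,r}>2^{r^2}\max\{\Gamma,G_{i,r/2}\}$, then $4^{-r^2}G_{i,r}/k$ is a {\sl leading term}, with $\Omega=\{1,\frac12,\frac14,\ldots,2^{-r^2}\}$.
\end{itemize}
The error terms sum to at least $\Gamma/2$. A pair $(i,r)$ that gives no leading term satisfies
\[
4^{-r^2}G_{i,r}\le2^{-r^2}\Gamma+\tfrac14\,4^{-(r/2)^2}G_{i,r/2}.
\]
Sum over $r$ and absorb the last expression on the left. It follows that $\bar\Delta$ is at most $C$ times the sum of all error terms and leading terms.

\hd{4. Bounding a term by $M_i$.} Fix a term. Write
\[
G=G_{i,r},\qquad d=\kappa r2^{-\ell_i}\le\kappa,\qquad D=4d .
\]
Choose $\sigma=\pm1$ with $G=G_i(\sigma d)$, and put $y=b_{i,\sigma d}$. For both kinds of terms, $\omega G\ge\Gamma/2$ for all $\omega\in\Omega$. By Step 2 of the policy, every nonnegative function $f$ of blocks satisfies
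\begin{equation}\label{play}
4^{-r^2}f(y)+f(\hat b)\le2k\bar f .
\end{equation}

Let $Q(b)=64\sum_jx_j(b)\,r_j^24^{-\ell_j}$. By (C2) at $\theta$,
\begin{equation}\label{int}
\max\{\hat x_i(b),\,x_i(b,\theta')\}\le2x_i(b)+A^2Q(b).
\end{equation}
Put $\chi_\omega=\omega x_i(y)+x_i(\hat b)$ and $Q_\omega=\omega Q(y)+Q(\hat b)$. Call the term {\sl minor} if, for some $\omega\in\Omega$,
\begin{equation}\label{minor}
\omega G\le3A^4\kappa D\,Q_\omega+3A^2\kappa^2\eta .
\end{equation}
We claim that a term which is not minor satisfies, for every $\omega\in\Omega$,
\begin{equation}\label{key}
\chi_\omega D>\kappa\eta,\qquad\omega G\le pD^2M_i(p,D;\theta')\quad\text{for all }p\ge3\chi_\omega .
\end{equation}

By (C1), $|g_i(y)|\le A(\hat x_i(y)+\hat x_i(\hat b))$. The definition of $G$ and (\ref{int}) then give
\[
\omega G\le A^2\kappa D\,\big(\omega\hat x_i(y)+\hat x_i(\hat b)\big)\le A^2\kappa D\,\big(2\chi_\omega+A^2Q_\omega\big).
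\]
Since (\ref{minor}) fails, this forces first $A^2Q_\omega<\chi_\omega$, and then $\chi_\omega D>\kappa\eta$.

Let $p\ge3\chi_\omega$. By (\ref{int}), $\omega\hat x_i(y)+\hat x_i(\hat b)<p$. For the same reason, both $\hat b$ and the mixture $\mu=\omega y+(1-\omega)\hat b$ have $i$th intensity below $p$ at $\theta'$, and hence at $\theta'\pm De_i$. Apply (\ref{master}), using $\hat\Delta(y)\le G$ and $\sigma D\,g_i(y)=4G-12A^2d^2\hat x_i(y)$. We obtain
\begin{align*}
V(y,\theta'+\sigma De_i)&\ge\Lambda(\sigma D)+2G-\Gamma/8-44A^2d^2\hat x_i(y),\\
V(\hat b,\theta'\pm De_i)&\ge\Lambda(\pm D)-\Gamma/8-32A^2d^2\hat x_i(\hat b).
\end{align*}
Since $\Lambda$ is affine and $z^*(\theta')\le\Lambda(0)+\Gamma/8$, it follows that
\[
V(\mu,\theta'+\sigma De_i)+V(\hat b,\theta'-\sigma De_i)-2z^*(\theta')\ \ge\ 2\omega G-\Gamma/2-4A^2D^2p .
\]
The left side is at most the numerator in $M_i(p,D;\theta')$. As $\Gamma/2\le\omega G$, this proves (\ref{key}).

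\hd{5. The sum of the minor terms.} By (\ref{minor}) and (\ref{play}), a minor leading term is at most
\[
6A^4\kappa D\,\bar Q+3A^2\kappa^2\eta\,2^{-r^2}/k .
\]
A minor error term is at most $6A^4\kappa D\,4^{r^2}\bar Q+3A^2\kappa^2\eta/k$, and in this case $D\,4^{r^2}\le4\kappa\,\Xi_i$. The values of $D$ for one population sum to at most $8\kappa$. So the minor terms of one block sum to at most
\[
C\Big(A^4k^2\,\bar Q\sum_i\Xi_i+A^2k^2\eta\Big).
\]
The sum of $\bar Q$ over the first $n$ blocks is at most
\[
64\sum_j\ \sum_{\ell:\,4^\ell\le n}r_{j,\ell}^2\,4^{-\ell}\tau_{j,\ell}.
\]
H\"older's inequality with exponents $4,4,2$ and Step 1 give $\E[\Xi_i\,r_{j,\ell}^2\,4^{-\ell}\tau_{j,\ell}]\le C$. Hence the minor terms contribute at most
\begin{equation}\label{minorsum}
C\big(A^4k^4\log n+A^2k^2n\eta\big)
\end{equation}
to the regret.

\hd{6. The sum of the other terms.} For fixed $i$ and $D$, arrange the numbers $M_i(p,D;\theta')$ with $(p,D)\in\mathcal G(\eta)$ in decreasing order,
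\[
M_i^{(1)}(D)\ge M_i^{(2)}(D)\ge\cdots,
\]
and continue the list with zeros. Every $p$ used below is a power of two in $[3\chi_\omega,12)$, so $(p,D)\in\mathcal G(\eta)$ by (\ref{key}). A term that is not minor falls into one of three cases. In each we combine (\ref{key}) with (\ref{play}).

\smallskip
\noindent(a) {\sl An error term.} Take $\omega=1$ and $p\in[3\chi_1,6\chi_1)$. The term is at most $C\,4^{r^2}\bar x_iD^2M_i^{(1)}(D)$.

\smallskip
\noindent(b) {\sl A leading term with $x_i(\hat b)\ge2^{-r^2}x_i(y)$.} Take $\omega=2^{-r^2}$ and $p\in[3\chi_\omega,6\chi_\omega)$. Since $\chi_\omega\le2x_i(\hat b)$, the term is at most $C\,2^{-r^2}\bar x_iD^2M_i^{(1)}(D)$.

\smallskip
\noindent(c) {\sl A leading term with $x_i(\hat b)<2^{-r^2}x_i(y)$.} Let $p_0$ be the power of two in $[6x_i(y),12x_i(y))$. For every $\omega\in\Omega$ we have $\omega p_0\ge3\chi_\omega$, and so
\begin{equation}\label{casec}
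G\le12\,x_i(y)\,D^2M_i(\omega p_0,D;\theta').
\end{equation}
There are $r^2+1$ distinct values of $\omega p_0$. The term is therefore at most $C\,\bar x_iD^2M_i^{(r^2)}(D)$.

\smallskip
Fix $i$, $\ell$ and $r$, so that $D^2=16\kappa^2r^24^{-\ell}$. Summing over the blocks with $\ell_i=\ell$ replaces $\bar x_i$ by at most $\tau_{i,\ell}$, and $\E\tau_{i,\ell}\le C4^\ell$. Case (a) occurs only when $r_{i,\ell}=r$. By (\ref{tail}), (\ref{tau}) and Cauchy--Schwarz,
\[
4^{r^2}\,\E\big[\tau_{i,\ell}\,1\{r_{i,\ell}=r\}\big]\le C\,2^{-r^2}4^\ell .
\]
The pair $(D,r)$ determines $\ell$, and $\sum_rr^22^{-r^2}<\infty$. Hence the terms that are not minor contribute at most
\begin{equation}\label{major}
Ck^2\sum_i\sum_D\Big[M_i^{(1)}(D)+\sum_{r\in\mathcal R_i(D)}r^2M_i^{(r^2)}(D)\Big].
\end{equation}
Here $D$ runs over the powers of two in $[4\kappa n^{-1/2},4\kappa]$. The set $\mathcal R_i(D)$ is not random. It consists of the radii $r\ge2$ for which case (c) occurs with this $i$ and $D$ for some past.

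There are $3r^2/4$ integers in $(r^2/4,r^2]$. Since the list is decreasing,
\[
\sum_{r\ge2}r^2M_i^{(r^2)}(D)\le\tfrac43\sum_jM_i^{(j)}(D).
\]
Together with (\ref{minorsum}) and (\ref{major}), this proves part (i).

\hd{7. Proof of part (ii).} Take $\theta'=\theta$ and $\eta=1/n$. Every $M_i^{(j)}(D)$ is at most $M^*$, and there are at most $C\log n$ values of $D$. By (\ref{minorsum}) and (\ref{major}), it suffices to show that
\begin{equation}\label{goal}
\sum_D\ \sum_{r\in\mathcal R_i(D)}r^2\le C\log(kM^*)\log(nkM^*).
\end{equation}
Let
\[
\Phi(\lambda)=\sup_b\{\lambda x_i(b)-\Delta(b)\}
\]
be the gain from a subsidy $\lambda$ for sampling population $i$. This function is not random, is nondecreasing, and is at most $\lambda$. We show that it rises steeply wherever case (c) occurs with a large radius.

Consider a term in case (c) with $r\ge2$, and put $\varepsilon=2^{-r^2}G$. The term is leading, so $\varepsilon>\max\{\Gamma,G_{i,r/2}\}$. It is not minor, so $\varepsilon>1/n$. By (\ref{opt}) and (\ref{gaps}), $\Delta(y)\le3G$. Hence (\ref{casec}) gives
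\[
\Phi(48M^*D^2)\ge4G-3G=G .
\]

For the opposite bound, apply (C2) at $\hat\theta$, then (\ref{opt}) with radius $r/2$, and then (\ref{absorb}). For every block $b$,
\[
x_i(b)\le2\hat x_i(b)+A^2q(b,\hat\theta;\xi)\le\Big(\frac{128}{D^2}+\frac1{16}\Big)\big(\hat\Delta(b)+\varepsilon\big)\le\frac{4\kappa^2}{D^2}\big(\Delta(b)+\varepsilon\big).
\]
The last step uses $D\le4\kappa$, $\kappa^2\ge128$ and (\ref{gaps}). Thus $\Phi(D^2/(4\kappa^2))\le\varepsilon$.

Put $\Psi=\log_2\max\{1/n,\Phi\}$. We have shown that every $r\in\mathcal R_i(D)$ satisfies
\[
r^2\le J(D):=\Psi(48M^*D^2)-\Psi\big(D^2/(4\kappa^2)\big).
\]
The radii are powers of two, so the inner sum in (\ref{goal}) is at most $\frac43J(D)$. Each $\lambda$ lies in at most $C\log(kM^*)$ of the intervals $[D^2/(4\kappa^2),\,48M^*D^2]$. All these intervals lie in $(0,768\kappa^2M^*]$, on which $\Psi$ increases by at most $\log_2(768n\kappa^2M^*)$. Summing $J(D)$ over $D$ proves (\ref{goal}). \hfill$\square$

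\end{document}
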